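# A RELAXATION LABELING ALGORITHM FOR NEARLY CONSISTENT ONE-TO-ONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study labeling problems in which each constraint matches the labels of one object one-to-one with those of another (unique games). Suppose that some labeling violates at most a fraction $\varepsilon$ of the constraints. Suppose also that the degree-weighted root mean square of $1+\ln(1/p)$ is at most $H$, where $p$ is the probability that a given initial labeling assigns to the correct label. We give a deterministic relaxation algorithm whose output violates a fraction $O(\sqrt{\varepsilon H})$, whatever the numbers of objects and labels. Its number of real operations is polynomial in the problem size and $1/\varepsilon$. For a uniform initial labeling on $k$ labels the bound is $O(\sqrt{\varepsilon\log k})$. That bound was previously obtained by semidefinite programming, and is optimal under the Unique Games Conjecture. The present algorithm uses only ascent on products of simplices, elimination of labels, and eigenvectors. The implied constant is absolute but very large.

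## Section 1. Formulation of the Labeling Problem

There are $n$ objects, each of which is to receive one of $k\ge2$ labels. A *constraint* is a triple $e=(i,j,\pi)$ with a weight $w_e>0$, where $i\ne j$ are objects and $\pi$ is a permutation of the labels. A labeling $\sigma$ satisfies $e$ if $\pi\sigma_i=\sigma_j$.

Each constraint is listed together with its reverse $(j,i,\pi^{-1})$, which has the same weight, and the weights sum to 1. We write $\mathbb E$ for the weighted average over constraints, and $d_i$ for the weight of those whose first object is $i$. Several constraints may join the same two objects, so all doubly stochastic compatibility matrices are included.

An *initial labeling* gives each object a probability vector $p^0_i$. Put
$$h_i(a)=1+\ln\frac1{p^0_i(a)}.$$

**Problem L:** We are given the constraints, $p^0$, and numbers $\varepsilon>0$ and $H\ge1$. Some unknown labeling $\sigma$ violates weight at most $\varepsilon$ and satisfies
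$$\sum_i d_i\,h_i(\sigma_i)^2\le H^2. \tag{1}$$
Find a labeling which violates little weight.

The uniform initial labeling always satisfies (1) with $H=1+\ln k$. We shall find a labeling which violates weight at most $C\sqrt{\varepsilon H}$, where $C$ is an absolute constant.

Relaxation labeling [2,3] was designed for this situation. Local measurements supply ambiguous labels, and the constraints are supposed to remove the ambiguity. For symmetric compatibilities, the method ascends the average consistency
$$A(p)=\mathbb E\sum_a p_i(a)\,p_j(\pi a)$$
on a product of simplices. Mohammed, Hummel and Zucker [1] showed how to compute the steepest feasible direction exactly, by a short loop over nested sets. They also pointed out that the customary multiplicative rule cannot restore a label whose probability has reached zero.

The resulting theory describes the local conditions which hold when the process stops. It does not compare the answer with the best labeling. We show that ascent on simplices can be organized so that such a comparison holds for every instance of Problem L. Some restriction on the constraints is needed: for arbitrary ones, the same bound with small $\varepsilon$ would 3-color every 3-colorable graph.

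## Section 2. Solution methodology

Without the initial labeling, Problem L is the unique games problem of Khot [4]. Charikar, Makarychev and Makarychev [5] obtained the bound $O(\sqrt{\varepsilon\log k})$ by rounding a semidefinite program. If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, no polynomial algorithm improves the order of this bound as a function of $\varepsilon$ and $k$ [6,7]. The incomparable bound $O(\varepsilon\sqrt{\log n\log k})$ also comes from a semidefinite program [8].

Less has been proved for other methods.

- Linear programming gives $O(\varepsilon\log n)$ [9].
- For two labels, Trevisan's recursive eigenvector method gives $O(\sqrt\varepsilon)$ [10,11].
- When every permutation is a cyclic shift, an extension of that method gives $O(k\sqrt\varepsilon)$ [12].
- The spectral methods for general permutations search an eigenspace exhaustively, and are not polynomial in general [13,14].

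We know of no earlier algorithm which attains the bound of [5] without a semidefinite program. Nor do we know of an earlier bound $O(\sqrt{\varepsilon H})$ by any method. Discarding unlikely labels and then applying [5] gives only $O(\varepsilon^{1/4}H^{1/2})$. The work on constraint satisfaction with advice in [15] assumes independent random errors, whereas (1) allows the errors of $p^0$ to be placed arbitrarily.

A small example shows the main obstacle. Take two objects and three labels, joined with equal weights by the identity and by the transposition $(2\,3)$. Label 1 at both objects satisfies everything. Yet $p_1=p_2=(0,\frac12,\frac12)$ is a local maximum of $A$, with value $\frac12$. The correct label has disappeared, and even the exact projection of [1] will not bring it back.

We therefore relax repeatedly, and keep a count of the total probability which each label has received. A label is eliminated when its count reaches 1. In the example, two visits to the false maximum eliminate labels 2 and 3. In general, we show that the correct labels must collect a substantial count before the process ends.

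We also add a convex reward for decisiveness. At a local maximum, a correct label of intermediate probability would then be unstable. It follows that a fixed share of the count of the correct labels is collected at probabilities above $2/3$, where they can be read off. The argument does not depend on which local maxima the ascent reaches.

Several ingredients are borrowed. Square roots of probabilities give a tractable starting problem, as in [16,17]. Testing local stability against an unknown good solution is the principle of [18,19]. Removing an item once it is sufficiently covered is familiar from covering algorithms [20]. The final thresholding is Cheeger's argument, and the recursion on unlabeled objects is Trevisan's [10].

## Section 3. The relaxation algorithm

The algorithm labels the objects in stages. At the start of a stage, let $m$ be the original weight of the constraints joining two unlabeled objects. Keep only these constraints and divide their weights by $m$. During the stage, $w_e$, $d_i$ and $\mathbb E$ refer to this reduced problem. Set
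$$\Gamma=e^{144},\qquad \eta=\frac\varepsilon m,\qquad \Lambda=H\sqrt{\frac{8\Gamma}m},$$
$$L=\Lambda+300,\qquad \Delta=1000\,\eta L,\qquad \zeta=\frac{\eta}{16\Gamma k}.$$

For an array $y=(y_i(a))$, define
$$\|y\|^2=\sum_{i,a}d_i\,y_i(a)^2,$$
$$D(y)=\tfrac12\,\mathbb E\sum_a\bigl(y_i(a)-y_j(\pi a)\bigr)^2=\|y\|^2-\mathbb E\sum_a y_i(a)\,y_j(\pi a).$$

For a set $S$ of eliminated pairs $(i,a)$, let
$$\mathbb K_S=\Bigl\{p\ge0 \Bigm| \sum_{a=1}^k p_i(a)\le1\text{ for all }i,\quad p=0\text{ on }S\Bigr\}.$$
We give the unused probability to a null label $0$, so that $\mathbb K_S$ is a product of simplices. Sums over labels exclude the null label unless stated otherwise.

Call $(i,a)$ *likely* if $h_i(a)\le\Lambda$. Each object has at most $\min(k,e^\Lambda)$ likely labels. Put $b_i(a)=0$ for likely pairs and $b_i(a)=\Gamma\Delta$ for the others.

For $0<q\le1$, write $\ell=\ln(1/q)$ and define
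$$g(q)=\Delta\exp\Bigl(\frac{72}{1+\ell}+\frac{72L}{L+\ell}\Bigr),\qquad G(q)=\int_0^q g.$$
The function $g$ increases from $g(0)=\Delta$ to $g(1)=\Gamma\Delta$. The two objectives are
$$\Phi_0(p)=\sum_{i,a}d_i\bigl(\Delta-b_i(a)\bigr)p_i(a)-D(\sqrt p),$$
$$\Phi(p)=\sum_{i,a}d_i\bigl(G(p_i(a))-b_i(a)p_i(a)\bigr)-D(\sqrt p).$$
Thus $\Phi\ge\Phi_0$. Since the geometric mean is concave, so is $\Phi_0$.

Consider the variation which replaces $p_i(a)$ by $p_i(a)(1+\tau\omega_i(a))$. The first two derivatives of $\Phi$ at $\tau=0$ exist even when some probabilities vanish. The first is $\Phi'[\omega]=\sum s_i(a)\omega_i(a)$, where
$$s_i(a)=d_i\,p_i(a)\bigl(g(p_i(a))-b_i(a)-1\bigr)+\sum_{e=(i,j,\pi)}w_e\sqrt{p_i(a)p_j(\pi a)}. \tag{2}$$
The second is
$$\Phi''[\omega]=\sum_{i,a}d_i\,p_i(a)^2g'(p_i(a))\,\omega_i(a)^2-\frac14\,\mathbb E\sum_a\sqrt{p_i(a)p_j(\pi a)}\,\bigl(\omega_i(a)-\omega_j(\pi a)\bigr)^2. \tag{3}$$
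Terms containing a zero probability are zero.

Call $\omega$ *balanced* if $\sum_{a=0}^k p_i(a)\omega_i(a)=0$ for every $i$, the null label included. Call $p$ *stable* if

- **(a)** the sum of the negative numbers among the $s_i(a)$ is at least $-\zeta$;
- **(b)** $\Phi''[\omega]\le\zeta$ for every balanced $\omega$ with entries in $[-1,1]$.

Every local maximum of $\Phi$ on $\mathbb K_S$ is stable.

The algorithm is as follows.

**0.** Read the constraints, $p^0$, $\varepsilon$ and $H$. All objects are unlabeled.

**1.** Label arbitrarily each unlabeled object which has no constraint to another unlabeled object. If none remains, stop. Otherwise form the reduced problem. If $\Delta>1$, label the remaining objects arbitrarily and stop.

**2.** Set $t=1$, $S_1=\emptyset$, $c=0$.

> LOOP:
>
> Find $p\in\mathbb K_{S_t}$ at which $\Phi_0$ is within $\Delta/8$ of its maximum on $\mathbb K_{S_t}$.
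>
> If $\Phi_0(p)<\Delta/8$, then EXIT LOOP.
>
> Find any stable $p^t\in\mathbb K_{S_t}$ with $\Phi(p^t)\ge\Phi(p)$.
>
> $c:=c+p^t$
>
> $S_{t+1}:=\{(i,a)\mid c_i(a)\ge1\}$
>
> $t:=t+1$
>
> END LOOP

**3.** For each completed pass $t$, let $P_t=\{(i,a)\mid p^t_i(a)>\frac12\}$. If $P_t$ is nonempty, find a nonzero $y\ge0$ supported on it for which $D(y)/\|y\|^2$ is within $\Delta$ of the minimum. Among all the nonempty sets $\{y>\theta\}$, $\theta\ge0$, obtained in this way, choose a set $U$ minimizing $D(1_U)/\|1_U\|^2$.

**4.** Give object $i$ the label $a$ for each $(i,a)\in U$. Return to step 1.

Each $P_t$ contains at most one label of each object, so step 4 is unambiguous. Lemma 3 will show that some $P_t$ is nonempty. We first bound the work in a stage. We count arithmetic operations, comparisons, and evaluations of elementary functions on real numbers.

**Proposition.** *The sets $S_t$ are nested, every count is at most 2, and the number $T$ of completed passes satisfies*
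$$T\le16\,\Gamma\min(k,e^\Lambda).$$
*A stage can be performed in a number of operations polynomial in the problem size and $1/\varepsilon$.*

*Proof.* Counts never decrease, so the sets are nested. A count increases only when it is below 1, and then by at most 1.

In a completed pass, $\Phi(p^t)\ge\Delta/8$. Since $G(q)\le\Gamma\Delta q$ and $D\ge0$, this gives
$$\sum_{(i,a)\text{ likely}}d_i\,p^t_i(a)\ge\frac1{8\Gamma}.$$
The sum of the left side over all passes is at most $2\min(k,e^\Lambda)$. The bound on $T$ follows.

To maximize $\Phi_0$, put $\delta=\Delta/(16(3+2\Gamma))$ and require every surviving label to have probability at least $\delta/k$. Replacing $p_i(a)$ by $(1-\delta)p_i(a)+\delta/k$ on these labels lowers $\Phi_0$ by at most $(3+2\Gamma)\delta=\Delta/16$. On the restricted set the gradient is polynomially bounded.

For a concave function with gradient bounded by $M$ on a convex set of diameter $R$, the average of $r$ projected gradient iterates, with a suitable step, is within $MR/\sqrt r$ of the maximum [21, Theorem 3.2]. So polynomially many steps suffice. Each projection is performed object by object, using the variant [22] of the nested threshold loop of [1].

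To reach a stable point, note that $qg'(q)$ and $q^2g''(q)$ are bounded by absolute constants, since $\Delta\le1$. Also $\sum_a\sqrt{p_i(a)p_j(\pi a)}\le1$. Hence the second and third derivatives of $\Phi$ along any feasible variation, with $|\omega_i(a)|\le1$ and $|\tau|\le\frac12$, are bounded by an absolute constant $C_1\ge2$. We use two kinds of move.

If (a) fails, multiply by $1-\zeta/C_1$ each probability whose $s_i(a)$ is negative, and give the difference to the null label. This raises $\Phi$ by at least $\zeta^2/(2C_1)$.

Otherwise put $\mu=\zeta/(2n(k+1))$. Find a balanced $\omega$ of Euclidean length 1 which maximizes $\Phi''[\omega]$ to within $\mu$. If its value is at most $\mu$, the largest eigenvalue on the balanced subspace is at most $2\mu$, so (b) holds. If its value exceeds $\mu$, choose its sign so that $\Phi'[\omega]\ge0$, and take the step $\tau=\mu/C_1$. This raises $\Phi$ by at least $\mu^3/(3C_1^2)$.

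Both moves stay in $\mathbb K_{S_t}$, and $0\le\Phi\le\Gamma$ throughout. Thus polynomially many moves reach a stable point.

The approximate eigenvectors needed here and in step 3 can be found by the shifted power method, started from each basis vector in turn. In step 3 one then replaces $y$ by $|y|$, which does not increase $D$. ∎

## Section 4. Proof of the Algorithm

Fix a stage with $\Delta\le1$, and let $\sigma$ be the labeling in Problem L. Call a constraint *good* if $\sigma$ satisfies it, and *bad* otherwise. The bad constraints have reduced weight at most $\eta$.

Each reduced degree is at most $1/m$ times the original degree. So (1) gives
$$\sum_{i:\,(i,\sigma_i)\text{ not likely}}d_i\le\frac{H^2}{m\Lambda^2}=\frac1{8\Gamma}. \tag{4}$$
The Proposition gives $T\zeta\le\eta$. Together with the Cauchy–Schwarz inequality, it also gives
$$\sum_t\sqrt{p^t_i(a)\,p^t_j(a')}\le2\qquad\text{for all }i,j,a,a'. \tag{5}$$

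Write $q_i=p^t_i(\sigma_i)$ and $z_i=\sqrt{q_i}$, suppressing the index $t$. Define
$$B=\sum_t\sum_i d_i\,q_i\,g(q_i),\qquad E=\frac12\sum_t\mathbb E\bigl[1_{\rm good}\,(z_i-z_j)^2\bigr].$$
Here $B$ is a weighted total of the probability received by the correct labels, and $E$ measures how much that probability varies across good constraints.

**Lemma 1.** *We have $E\le B+3\eta$ and $B\ge\Delta/20$.*

*Proof.* Condition (a) implies $\sum_i s_i(\sigma_i)\ge-\zeta$. By (2), and since $b\ge0$,
$$\mathbb E\Bigl[\tfrac12(q_i+q_j)-z_i\sqrt{p^t_j(\pi\sigma_i)}\Bigr]\le\sum_i d_i\,q_i\,g(q_i)+\zeta.$$
For a good constraint the bracket equals $\frac12(z_i-z_j)^2$. For a bad one its sum over $t$ is at least $-2$, by (5). Summing over $t$ proves the first inequality.

For the second, let $c$ be the final counts. Define
$$y_i(\sigma_i)=\bigl(1-\sqrt{c_i(\sigma_i)}\bigr)_+,$$
and put $y=0$ on all other labels. The array $y^2$ vanishes on eliminated pairs, so it was feasible when the loop ended. The exit test therefore gives $\Phi_0(y^2)<\Delta/4$.

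Since $c_i(\sigma_i)=\sum_t z_i^2$, the triangle inequality in $\mathbb R^T$ gives
$$\bigl(y_i(\sigma_i)-y_j(\sigma_j)\bigr)^2\le\sum_t(z_i-z_j)^2.$$
A bad constraint contributes at most its weight to $D(y)$. Hence $D(y)\le E+\eta$.

Further, $y_i(\sigma_i)^2\ge\frac12-c_i(\sigma_i)$ and $g\ge\Delta$, so $\Delta\|y\|^2\ge\Delta/2-B$. By (4), the terms containing $b$ cost at most $\Delta/8$. Altogether,
$$\frac\Delta4>\Phi_0(y^2)\ge\frac{3\Delta}8-B-E-\eta\ge\frac{3\Delta}8-2B-4\eta.$$
Thus $B\ge\Delta/16-2\eta\ge\Delta/20$. ∎

**Lemma 2.** *We have*
$$\sum_t\ \sum_{i:\,q_i>2/3}d_i\ \ge\ \frac B{16\,\Gamma\Delta}.$$

*Proof.* With $\ell=\ln(1/q)$, put
$$f(q)=\min\bigl(1+\ell,\ 2\sqrt L\bigr),\qquad \alpha(q)=(1-q)f(q),\qquad \beta(q)=qf(q),$$
where $f(0)=2\sqrt L$. In each pass, test stability with
$$\omega_i(\sigma_i)=\alpha(q_i),\qquad \omega_i(a)=-\beta(q_i)\quad\text{for }a\ne\sigma_i,$$
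the null label included. This direction is balanced, and its entries are at most $2\sqrt L$ in absolute value. By (b),
$$\sum_t\Phi''[\omega]\le4L\,T\zeta\le4L\eta. \tag{6}$$

We estimate the subtracted term in (3). Write $z=\sqrt q=e^{-\ell/2}$. The derivative $f_\ell$ of $f$ with respect to $\ell$ is 0 or 1, except at one point. Therefore
$$0\le\frac{d\alpha}{d\ell}=qf+(1-q)f_\ell\le1+q\ell\le1+\frac1e<\sqrt2,$$
$$0\le\frac{d\beta}{dz}=2z(f-f_\ell)\le2z(1+\ell)\le\frac4{\sqrt e}<\sqrt6.$$
The inequality between the geometric and logarithmic means states that $zz'\ln^2(z/z')\le(z-z')^2$. It follows that
$$z_iz_j\bigl(\alpha(q_i)-\alpha(q_j)\bigr)^2\le8(z_i-z_j)^2,\qquad \bigl(\beta(q_i)-\beta(q_j)\bigr)^2\le6(z_i-z_j)^2. \tag{7}$$
These inequalities also hold when a probability is zero.

Consider the sum over $a$ in the subtracted term of (3). For a good constraint, the first inequality in (7) bounds the term $a=\sigma_i$. The second bounds the total of the other terms, because $\sum_a\sqrt{p_i(a)p_j(\pi a)}\le1$. The sum is therefore at most $14(z_i-z_j)^2$. Including the factor $\frac14$, the good constraints contribute at most $7E$ over all passes.

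For a bad constraint there are two exceptional terms, $a=\sigma_i$ and $a=\pi^{-1}\sigma_j$. In each, the squared difference of the entries of $\omega$ is at most $16L$. By (5), these terms total at most $64L$ over all passes. The other terms total at most $6\sum_t(q_i+q_j)\le24$. The bad constraints thus contribute at most $(16L+6)\eta$.

Since $g'\ge0$, we may keep only the correct labels in the first sum of (3). By (6) and Lemma 1,
$$\sum_t\sum_i d_i\,q_i^2g'(q_i)\,\alpha(q_i)^2\le7E+(20L+6)\eta\le7B+21L\eta\le7.42\,B. \tag{8}$$

Now suppose that $e^{-L}\le q\le\frac23$. Then $\ell\le L$, and
$$\frac{qg'(q)}{g(q)}=\frac{72}{(1+\ell)^2}+\frac{72L}{(L+\ell)^2}\ge\frac{72}{(1+\ell)^2}+\frac{72}{4L}\ge\frac{72}{f(q)^2}.$$
Also $\alpha(q)\ge f(q)/3$. Hence $q^2g'(q)\alpha(q)^2\ge8qg(q)$. By (8), the terms of $B$ in this range total at most $0.93\,B$.

The terms with $q<e^{-L}$ total at most
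$$Te^{-L}\,\Gamma\Delta\le16\,\Gamma^2e^{-300}\Delta=16e^{-12}\Delta\le0.002\,B.$$
The terms with $q>\frac23$ therefore total at least $B/16$. Each is at most $d_i\Gamma\Delta$, and the lemma follows. ∎

Say that a constraint of the reduced problem is *removed* if step 4 labels at least one of its objects. Say that a removed constraint is *lost* unless step 4 labels both of its objects and satisfies it.

**Lemma 3.** *Step 3 finds a nonempty set $U$. The lost weight is at most $2\sqrt{6000\,\Gamma\Delta}$ times the removed weight.*

*Proof.* Define $u^t_i(\sigma_i)=(z_i-\sqrt{1/2})_+$, and put $u^t=0$ on all other labels. Then $u^t$ is supported on $P_t$.

In $\sum_tD(u^t)$, the good constraints contribute at most $E$. The bad ones contribute at most $2\eta$, since the counts are at most 2. So
$$\sum_tD(u^t)\le B+5\eta\le2B.$$
Since $(\sqrt{2/3}-\sqrt{1/2})^2>1/90$, Lemma 2 gives
$$\sum_t\|u^t\|^2\ge\frac B{1440\,\Gamma\Delta}>0.$$
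Some nonzero $u^t$ therefore has $D(u^t)/\|u^t\|^2\le2880\,\Gamma\Delta$. For that pass, the vector $y$ found in step 3 satisfies $D(y)\le3000\,\Gamma\Delta\,\|y\|^2$.

Let $U_\theta=\{y^2>\theta\}$. Then $\int_0^\infty\|1_{U_\theta}\|^2\,d\theta=\|y\|^2$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty D(1_{U_\theta})\,d\theta=\frac12\,\mathbb E\sum_a\bigl|y_i(a)^2-y_j(\pi a)^2\bigr|\le\sqrt{2D(y)}\,\|y\|.$$
The set chosen in step 3 consequently satisfies
$$D(1_U)\le\sqrt{6000\,\Gamma\Delta}\;\|1_U\|^2.$$
Each lost constraint contributes at least half its weight to $D(1_U)$. The removed weight is at least $\|1_U\|^2$. ∎

**Theorem.** *There is an absolute constant $C$ such that, for every instance of Problem L, the output of the algorithm violates weight at most*
$$C\sqrt{\varepsilon H}.$$
*The number of operations is polynomial in the problem size and $1/\varepsilon$. In particular, whenever some labeling violates weight at most $\varepsilon$, the uniform initial labeling gives the bound $C\sqrt{\varepsilon(1+\ln k)}$.*

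*Proof.* By Lemma 3, every stage labels at least one object. There are thus at most $n$ stages, and the Proposition bounds the work.

Since $\Lambda\ge1$, we have $L\le301\Lambda$. Hence $\Delta$ is at most an absolute constant times $\varepsilon Hm^{-3/2}$. By Lemma 3, the fraction of the removed weight which is lost in a stage is at most
$$C_2\sqrt{\varepsilon H}\;m^{-3/4},$$
where $C_2$ is absolute. The same bound holds for a final stage with $\Delta>1$, even if we count all the remaining weight as lost.

Let $1=m_1>m_2>\dots>m_{r+1}=0$ be the successive values of $m$. Every constraint violated by the output was lost in some stage. Their total original weight is therefore at most
$$C_2\sqrt{\varepsilon H}\,\sum_{s=1}^r(m_s-m_{s+1})\,m_s^{-3/4}\le C_2\sqrt{\varepsilon H}\int_0^1m^{-3/4}\,dm=4C_2\sqrt{\varepsilon H}.$$
Take $C=4C_2$. ∎

**Remark.** Suppose that (1) is weakened to the cross-entropy condition $\sum_i d_ih_i(\sigma_i)\le H$. Taking $\Lambda=8\Gamma H/m$ preserves (4), and hence all three lemmas. The lost fraction in a stage is then at most $\min\bigl(1,\,O(\sqrt{\varepsilon H}/m)\bigr)$. Integration gives the bound $O\bigl(\sqrt{\varepsilon H}\,\ln(1/(\varepsilon H))\bigr)$ for $\varepsilon H\le\frac12$. We do not know whether this logarithm is necessary.

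## References

1. Mohammed, J.L., R.A. Hummel, and S.W. Zucker, "A gradient projection algorithm for relaxation methods", Technical Report 66, Courant Institute, New York University, 1983.

2. Rosenfeld, A., R.A. Hummel, and S.W. Zucker, "Scene labeling by relaxation operations", IEEE Trans. Systems, Man, and Cybernetics 6, 1976.

3. Hummel, R.A., and S.W. Zucker, "On the foundations of relaxation labeling processes", IEEE Trans. Pattern Analysis and Machine Intelligence 5, 1983.

4. Khot, S., "On the power of unique 2-prover 1-round games", Proc. STOC, 2002.

5. Charikar, M., K. Makarychev, and Y. Makarychev, "Near-optimal algorithms for unique games", Proc. STOC, 2006.

6. Khot, S., G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?", SIAM J. Computing 37, 2007.

7. Mossel, E., R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality", Annals of Mathematics 171, 2010.

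8. Chlamtac, E., K. Makarychev, and Y. Makarychev, "How to play unique games using embeddings", Proc. FOCS, 2006.

9. Gupta, A., and K. Talwar, "Approximating unique games", Proc. SODA, 2006.

10. Trevisan, L., "Max Cut and the smallest eigenvalue", SIAM J. Computing 41, 2012.

11. Soto, J.A., "Improved analysis of a Max-Cut algorithm based on spectral partitioning", SIAM J. Discrete Mathematics 29, 2015.

12. Li, H., H. Sun, and L. Zanetti, "Hermitian Laplacians and a Cheeger inequality for the Max-2-Lin problem", Proc. ESA, 2019.

13. Kolla, A., "Spectral algorithms for unique games", Computational Complexity 20, 2011.

14. Arora, S., B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems", J. ACM 62, 2015.

15. Ghoshal, S., K. Makarychev, and Y. Makarychev, "Constraint satisfaction problems with advice", Proc. SODA, 2025.

16. Berthod, M., Z. Kato, and J. Zerubia, "DPA: a deterministic approach to the MAP problem", IEEE Trans. Image Processing 4, 1995.

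17. Cour, T., and J. Shi, "Solving Markov random fields with spectral relaxation", Proc. AISTATS, 2007.

18. Mei, S., T. Misiakiewicz, A. Montanari, and R.I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality", Proc. COLT, 2017.

19. Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman, and D.X. Wu, "Locally stationary distributions: a framework for analyzing slow-mixing Markov chains", Proc. FOCS, 2024; arXiv:2405.20849.

20. Young, N.E., "Sequential and parallel algorithms for mixed packing and covering", Proc. FOCS, 2001.

21. Bubeck, S., "Convex optimization: algorithms and complexity", Foundations and Trends in Machine Learning 8, 2015.

22. Michelot, C., "A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$", J. Optimization Theory and Applications 50, 1986.
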